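\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rs}{r_{\mathrm{s}}}
\newcommand{\ra}{r_{\mathrm{a}}}
\newcommand{\kt}{k_{\mathrm{t}}}
\newcommand{\epm}{\epsilon_{\mathrm{m}}}
\newcommand{\eps}{\epsilon_{\mathrm{s}}}
\newcommand{\ept}{\epsilon_{\mathrm{t}}}
\newcommand{\Vm}{V_{\mathrm{m}}}
\newcommand{\Vt}{V_{\mathrm{t}}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Speed-Constrained Swarms in a Trapezoid Virtual Tube: A Short Proof, a Counterexample and a Corrected Theorem}
\author{Claude}
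\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Bai and Quan state two theorems on the safe passage of a speed-constrained swarm through a trapezoid virtual tube. The main one, which allows obstacles, cannot be proved at full strength: a counting argument shows that it is false. We give a short proof of the obstacle-free theorem under its original hypotheses, with repulsive boundary potentials and barrier parameters that depend on the initial clearance. These hypotheses turn out to exclude converging boundaries. We then prove safe passage with converging boundaries and obstacles under two added assumptions: a stricter slope bound, and a separation of boundaries and obstacles that grows linearly with the number of robots. The controller is theirs, with its boundary term acting sideways as they describe, and the robots start where it is defined. Neither added assumption can be omitted.
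\end{abstract}

\section{Introduction}

\subsection{Background}

A virtual tube is a corridor shared by all robots of a swarm. Each robot follows a forward field and is repelled by its neighbors and by the boundary. A minimum speed, such as the stall speed of a fixed-wing aircraft, makes the passage harder, because a robot can no longer wait for the way ahead to clear.

\subsection{Existing Analyses of the Passing-through Problem}

Barrier functions are an established way to prove collision avoidance \cite{panagou}. They are applied to straight tubes in \cite{quan} and to trapezoid tubes in \cite{quadrangle}. There a sum of potentials does not increase, whereas a collision would make it large.

Gao, Bai and Quan \cite{source} add a minimum speed and obstacles. Their Theorem~1 concerns an obstacle-free tube. Its proof uses a flow potential in a moving frame, a split into three regions, a case analysis of the saturation, a lemma from \cite{quadrangle}, and an induction on the leading robot. Their Theorem~2, the main result, encloses each obstacle in a triangle and applies the same conclusions to the remaining pieces of the tube, with a modified controller.

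Song, Gao and Quan \cite{song} later observed collisions in simulations of a related controller in narrowing tubes, and proposed planning the density of the swarm. In granular flow, arches of discs spanning an opening are a known cause of jams \cite{to}. These are the effects behind our counterexample and our width assumption. We know of no earlier disproof or corrected proof of \cite[Theorem~2]{source}.

\subsection{Motivation and Contribution}

Our aim was a simpler proof of \cite[Theorem~2]{source}. We fall short of that statement because it is false. What we prove is the following.

\begin{itemize}
\item \emph{Theorem 1} is \cite[Theorem~1]{source}, read as in \emph{Remarks 1--3}. Its direction condition forbids converging boundaries. Once this is seen, none of the five devices listed above is needed.

\item \emph{Theorem 2} gives the conclusion of \cite[Theorem~2]{source} under added slope and width assumptions, for robots starting outside the triangles and the controller read as in \emph{Remark 4}. It rests on one differential inequality, and it covers the singular points that \cite{source} sets aside.

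\item \emph{Theorem 3} disproves \cite[Theorem~2]{source} on an open set of initial states, whatever the repulsive terms are. With \emph{Proposition 1}, it shows that neither added assumption can be omitted.
\end{itemize}

The controllers, and the use of an energy bound to exclude collisions, come from \cite{quan,quadrangle,source}. Comparison with a reference velocity is also used in \cite{source}; we let that velocity vary from robot to robot. Testing repulsive forces against a dilation is the classical virial device, and the comparison with a Riccati equation is standard.

\section{Problem Formulation}

\subsection{Robot Model}

There are $M$ robots at positions $\p_i=(x_i,y_i)\in\mathbb{R}^2$. Their velocities are commanded directly and must satisfy
\begin{equation}
0<v_{\min}\le\|\dot{\p}_i\|\le v_{\max}. \label{speed}
\end{equation}
The \emph{safety area} of a robot is the closed disc of radius $\rs$ about it. Two robots are \emph{neighbors} if their distance is at most $\rs+\ra$, where $\ra>\rs$.

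\subsection{Trapezoid Virtual Tube Model}

Let $\e_1,\e_2$ be the coordinate vectors, with $\e_1$ pointing forward. The tube is
\[
\T=\{(x,y):0\le x\le L,\ y_-(x)\le y\le y_+(x)\},
\]
where $y_\pm$ are affine. Their graphs are the \emph{legs}. A leg $\ell$ has an inward unit normal $\n_\ell$ and a forward unit tangent $\bt_\ell$, which makes an angle $\theta_\ell\in[0,\pi/2)$ with $\e_1$. Write $d_\ell$ for the distance to the line of $\ell$. Put $\chi_\ell=1$ for a lower leg and $\chi_\ell=-1$ for an upper leg.

A leg is \emph{converging} if $\e_1\cdot\n_\ell<0$. Its \emph{strip} is then the part of the tube where $d_\ell<\kt\ra$, for a fixed $\kt\ge1$.

\subsection{Problem Formulation}

The tube contains $P\ge0$ obstacles, which are closed discs. The assumptions of \cite{source} are these.

\textbf{Assumption 1}. Initially the safety areas lie in $\T$ and do not meet one another, the legs or the obstacles.

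\textbf{Assumption 2}. A robot is removed on reaching $x=L$. For a given $\epsilon_0>0$, it has \emph{arrived} once $x_i\ge L-\epsilon_0$.

\textbf{Assumption 3}. The tube is longer than $2\ra$. Its strips are disjoint and do not cover it.

\textbf{Assumption 4}. Each robot knows the relative positions of its neighbors.

A motion is \emph{safe} if no safety area ever meets another one, a leg of $\T$ or an obstacle. The problem is to make all robots arrive safely subject to \eqref{speed}.

The \emph{pair gaps} are the numbers $\|\p_i-\p_j\|-2\rs$. The \emph{wall gaps} are the numbers $d_\ell(\p_i)-\rs$ for the two legs of $\T$. The \emph{initial clearance} $\delta_0>0$ is the smallest gap at time zero.

\textbf{Remark 1}. \emph{Assumption 1} explicitly excludes initial tangency to a leg, as safety at time zero requires. The proofs in \cite{source} remove a robot already on arrival. All arguments below allow either removal rule.

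\section{Passage with No Obstacle Considered}

\subsection{Preliminaries}

\subsubsection{Saturated Commands}
Both controllers of \cite{source} have the form
\begin{equation}
\dot{\p}_i=\bu_i+\sat(\F_i),\qquad\|\bu_i\|=v, \label{form}
\end{equation}
where $\sat(\F)=w\F/\max\{w,\|\F\|\}$. The constant $w>0$ is called $v'_{\max}$ there. The constraints of \cite{source} are
\begin{gather}
v+w\le v_{\max},\qquad v-w\ge v_{\min}, \label{C1}\\
v\|\e_1-\bt_\ell\|\le w\quad\text{for each converging leg }\ell. \label{C2}
\end{gather}
By the triangle inequality, \eqref{C1} implies \eqref{speed}.

\subsubsection{Barrier Functions}
Let $\sigma(z,d_1,d_2)$ be the $C^1$ step that equals $1$ for $z\le d_1$, equals $0$ for $z\ge d_2$, and is a decreasing cubic in between. Put $z_2=1+(\sqrt2-1)\eps$, $z_1=z_2-\eps/\sqrt2$ and
\[
s(z)=\begin{cases}
z & z\le z_1\\
1-\eps+\sqrt{\eps^2-(z-z_2)^2} & z_1<z<z_2\\
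1 & z\ge z_2.
\end{cases}
\]
Thus $s$ is concave and $C^1$, with $s(z)\le\min\{z,1\}$, $s'\le1$ and $s'(1)<1/2$. For $k>0$ and $\epsilon,\eps\in(0,1/2]$, the barrier of \cite{source} is
\[
V(z)=\frac{k\sigma(z,d_1,d_2)}{D(z)},\quad D(z)=(1+\epsilon)z-d_1s(z/d_1).
\]
It is nonincreasing and equals $k/(\epsilon z)$ near $z=0$. We need three more properties.

(V1) For $z>d_1$ we have $V(z)\le k/(z-d_1)$, since $s\le1$.

(V2) For each $E$ there are arbitrarily small $\delta>0$ such that $V>E$ on $(0,d_1+\delta]$ for all sufficiently small $\epsilon,\eps$. Indeed, $V(d_1+\delta)\to k\sigma(d_1+\delta,d_1,d_2)/\delta$ as $\epsilon,\eps\to0$.

(V3) We have $-V'\ge D'V^2/k$, since $\sigma'\le0$ and $\sigma\ge\sigma^2$. Here $D'\ge\epsilon$ everywhere, and $D'\ge1/2$ for $z\ge d_1$.

Let $\Vm$ and $\Vt$ be the barriers with $(k,d_1,d_2,\epsilon)$ equal to $(k_2,2\rs,\rs+\ra,\epm)$ and $(k_3,\rs,\ra,\ept)$, respectively. The repulsion between robots is
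\[
\R_i=\sum_{j\ne i}f_{ij}\frac{\p_i-\p_j}{\|\p_i-\p_j\|},\quad f_{ij}=-\Vm'(\|\p_i-\p_j\|)\ge0.
\]

\subsection{The Panel Controller}

Extend each leg $\ell$ backward to a segment $\ell'$. Where $d_\ell(\p)>\rs$, set
\[
\Phi_\ell(\p)=-k_3\int_{\ell'}\ln(\|\p-\q\|-\rs)\,\mathrm{d}q,\quad\B_\ell=-\nabla\Phi_\ell,
\]
with $\mathrm{d}q$ denoting arc length. The \emph{panel controller} \cite[(17)]{source} is \eqref{form} with
\begin{equation}
\F_i=\R_i+\sum_\ell\B_\ell(\p_i), \label{panel}
\end{equation}
where $\bu_i=v\bt_\ell$ in the strip of $\ell$ and $\bu_i=v\e_1$ outside the strips. The \emph{direction condition} \cite[(16)]{source} asks that, for both legs,
\begin{equation}
\e_1\cdot\B_\ell(\p)\ge0\quad\text{if }\p\in\T,\ d_\ell(\p)>\rs. \label{dir}
\end{equation}

\textbf{Remark 2}. The potential is printed in \cite{source} without the minus sign, which would make the legs attract. We use the repulsive potential that its text describes.

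\subsection{Convergence Analysis}

\textbf{Theorem 1}. Let $P=0$, let \emph{Assumptions 1--4} hold, and use the panel controller subject to \eqref{C1}, \eqref{C2}, \eqref{dir}. Then neither leg is converging. For all sufficiently small $\epm,\eps$, the motion is safe and all robots arrive by time $L/(v-w)$. The required smallness depends on the initial state only through $\delta_0$.

\emph{Proof}. This is done in \emph{Appendix A}. $\square$

\textbf{Remark 3}. The dependence on $\delta_0$ is unavoidable. Take a large rectangle with legs extended backward by $L$, so that \eqref{dir} holds by \eqref{tangent}. Put two robots in contact. On the far side of each, put two more that touch it at $\pm45^\circ$ from the line of centers. For small fixed $\epm,\eps$, the five equal contact forces dominate all others. Since $2\cos45^\circ>1$, the central robots approach each other. A slight dilation of this configuration therefore satisfies \emph{Assumption 1} and leads to a collision.

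\section{Switching Logic for Obstacle Avoidance}

\subsection{Partition of the Tube}

Following \cite{source}, enlarge the radius of each obstacle by $\rs$ and circumscribe an isosceles triangle about the resulting disc. Its base is parallel to $\e_2$ and its apex points backward. The triangles lie in $\T$ and have disjoint $x$-ranges.

Remove their interiors, and cut along the lines parallel to $\e_2$ through each apex and each base. This leaves $3P+1$ trapezoid \emph{sub tubes}. The two equal sides of each triangle are converging legs of sub tubes. We assign a robot on a cut to the sub tube ahead of it, and a robot exactly at an apex to the upper one.

\textbf{Assumption 3$'$}. Every sub tube satisfies \emph{Assumption 3}.

\subsection{The Switching Controller}

Let $\kt>1$. Each robot uses \eqref{form} with the two legs of its current sub tube. In the strip of $\ell$, the vector $\bu_i$ points along $\e_1+\sigma(d_\ell,\ra,\kt\ra)(\bt_\ell-\e_1)$. Hence
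\begin{equation}
\bu_i=v(\cos\varphi_i,\chi_\ell\sin\varphi_i),\qquad0\le\varphi_i\le\theta_\ell, \label{u}
\end{equation}
and $\bu_i=v\bt_\ell$ when $d_\ell\le\ra$. Outside the strips $\bu_i=v\e_1$. The force is
\begin{equation}
\F_i=\R_i-\sum_\ell\Vt'(d_\ell(\p_i))\,\chi_\ell\cos\theta_\ell\,\e_2. \label{switch}
\end{equation}

\textbf{Remark 4}. The vector $\chi_\ell\cos\theta_\ell\,\e_2$ is the component of $\n_\ell$ orthogonal to $\e_1$. This follows \cite[Remark~4]{source}, although the formula printed there projects onto $\e_1$. \emph{Theorem 3} holds for both readings.

Theorem~2 of \cite{source} asserts safe arrival, for suitable small $\epm,\ept,\eps$, under \emph{Assumptions 1--4, 3$'$} and the constraints \eqref{C1}, \eqref{C2} for $\T$ and all sub tubes. Its proof transfers the obstacle-free results to the sub tubes. Those beside a triangle have a converging leg, so \eqref{dir} is unavailable for them. We add two assumptions.

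\textbf{Assumption 5} (slope). Let $\theta$ be the largest angle of a converging leg of a sub tube, or $0$ if there is none. Then
\[
(v+w)\tan\theta<w<v\cos\theta.
\]

This implies \eqref{C2}, because $2\sin(\theta/2)\le\tan\theta$. With \eqref{u} it also gives
\begin{equation}
0<v\cos\theta-w\le\dot x_i\le v+w. \label{forward}
\end{equation}

The \emph{zone} of a leg $\ell$ of $\T$ is the part of $\T$ where $d_\ell\le\kt\ra$. The \emph{zone} of a triangle is the union, over its two equal sides $\ell$, of the points with $d_\ell\le\kt\ra$ in the sub tube bounded by $\ell$.

\textbf{Assumption 6} (width). The $P+2$ zones are at mutual distances greater than $(M-1)(\rs+\ra)$.

\subsection{Convergence Analysis}

Suppose that all these assumptions hold and that the robots start in the sub tubes. Follow the motion up to the first time $t^*$ at which a gap vanishes, or until all robots have left if there is no such time. For fixed parameters, the $\R_i$ are then bounded.

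Near a side $\ell$ of a triangle, $-\Vt'=k_3/(\ept d_\ell^2)$. The command therefore extends to $d_\ell=0$ as a Lipschitz function, with value $v\bt_\ell+w\chi_\ell\e_2$, and there $\dot d_\ell=w\cos\theta_\ell>0$. So at positive times the center of a robot can meet a triangle only at its apex. In particular, \emph{no safety area meets an obstacle}. By \eqref{forward}, each robot crosses each cut at most once. Between crossings the equations are Lipschitz, so the motion is well defined.

No triangle separates a leg of $\T$ from a robot in that leg's zone, since the zones would otherwise intersect. Hence the barriers of the legs of $\T$ do not jump at a cut.

Fix $\tau>0$ such that the distances between zones exceed
\begin{equation}
(M-1)(\rs+\ra)+M(v+w)\tau. \label{diam}
\end{equation}
Consider a time interval $[a,b]$ of this motion with $0<b-a\le\tau$. Join two robots if they are neighbors at some time in $[a,b]$, and call the connected components \emph{groups}. A joining chain has at most $M-1$ links, and each robot travels at most $(v+w)\tau$. So the set visited by a group has diameter at most \eqref{diam}, and \emph{each group visits at most one zone}.

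\textbf{Lemma 1}. In this setting, take a group for $[a,b]$. If it visits no triangle's zone, put $\mu=1/2$. Otherwise put $\mu=\ept$, and suppose that no robot crosses an apex cut during $(a,b)$. Then at time $b$, for members $i\ne j$ and each leg $\ell$ of $\T$,
\[
\Vm(\|\p_i-\p_j\|),\ \Vt(d_\ell(\p_i))\le\frac{C}{\mu(b-a)}.
\]
The constant $C$ is independent of $\epm,\ept,\eps$, the interval and the initial state.

\emph{Proof}. This is done in \emph{Appendix B}. $\square$

The bound does not involve the state at time $a$. This matters because a robot passing close to an apex switches on an arbitrarily large barrier.

\textbf{Theorem 2}. Let \emph{Assumptions 1--6, 3$'$} and \eqref{C1} hold. Let the robots start in the sub tubes and use the switching controller \eqref{u}, \eqref{switch}. Choose $\ept$ sufficiently small, and then $\epm,\eps$ sufficiently small. Then the motion is safe, and all robots arrive by time $L/(v\cos\theta-w)$. The required smallness depends on the initial state only through $\delta_0$.

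\emph{Proof}. Obstacles have been dealt with, and \eqref{forward} gives the arrival time. It remains to show that no gap vanishes. Put
\[
\tau(\delta)=\min\Big\{\tau,\frac{\delta}{4(v+w)}\Big\}.
\]
Gaps change at rate at most $2(v+w)$. So a gap of at least $\delta$ stays at least $\delta/2$ for a time $\tau(\delta)$.

\emph{Wall gaps.} By (V2), we can fix $\ept$ so that $\Vt(\rs)>2C/\tau(\delta_0)$ for all small $\eps$. Suppose that a wall gap vanishes at $t^*$. Then $t^*>\tau(\delta_0)$. The group of the robot concerned, for $[t^*-\tau(\delta_0),t^*]$, visits the zone of that leg and therefore no triangle's zone. \emph{Lemma 1} gives $\Vt(\rs)\le2C/\tau(\delta_0)$, a contradiction.

\emph{Pair gaps.} For $n=0,\dots,MP$, use (V2) to choose $\delta_{n+1}\in(0,\delta_n/2]$ such that
\[
\Vm>\frac{C}{\ept\,\tau(\delta_n)}\quad\text{on }(0,2\rs+\delta_{n+1}]
\]
for all small $\epm,\eps$. Fix $\epm,\eps$ meeting these finitely many requirements.

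The crossings of apex cuts divide time into at most $MP+1$ intervals, numbered from $0$. Suppose that all pair gaps are at least $\delta_n$ at the start of interval $n$. They are at least $\delta_n/2$ during its first $\tau(\delta_n)$ units of time. At any later time $b$ in it, \emph{Lemma 1} applies to $[b-\tau(\delta_n),b]$ with $\mu\ge\ept$, and shows that they exceed $\delta_{n+1}$. By induction, they never fall below $\delta_{MP+1}$. $\square$

\section{Counterexamples}

\subsection{The Width Assumption Cannot Be Omitted}

\textbf{Theorem 3}. Fix $\ra>\rs>0$, $\kt>1$, $\epsilon_0>0$ and speeds satisfying \eqref{C1}. There are a tube with one obstacle, a number $M$ and a nonempty open set of initial states in the first sub tube with the following properties. \emph{Assumptions 1--5, 3$'$} hold, and \eqref{C2} holds for $\T$ and all sub tubes. Yet the command \eqref{form}, \eqref{u} does not make all robots arrive safely, however the forces $\F_i$ are chosen. In particular, \cite[Theorem~2]{source} is false.

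\emph{Proof}. Take $\theta>0$ small enough for \emph{Assumption 5}, and any $h\ge2\kt\ra$. Let
\[
\T=\{0\le x\le L,\ |y|\le h+(L-x)\tan\theta\}.
\]
Put an obstacle of radius $\ra$ at $(L/2,0)$, and give the sides of its triangle the angle $\theta$. Place the robots near the points of a square grid of spacing $2\ra$ in
\[
2\ra\le x\le L/4,\qquad|y|\le(L/2)\tan\theta.
\]
For large $L$ all the listed hypotheses hold, and $M\ge cL^2$ with $c>0$ independent of $L$.

Suppose that all robots arrive safely. Let $K$ be the part of $\T$ with $L-\epsilon_0-\rs\le x\le L-\epsilon_0$. Its shape does not depend on $L$. Since the safety areas are disjoint, $K$ contains at most $N$ centers at any time, with $N$ independent of $L$.

By \eqref{forward}, which holds for arbitrary $\F_i$, each robot spends at least $\rs/(v+w)$ in $K$ before time $L/(v\cos\theta-w)$. Adding these times gives
\[
\frac{cL^2\rs}{v+w}\le\frac{NL}{v\cos\theta-w},
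\]
which is false for large $L$. $\square$

\subsection{The Slope Assumption Cannot Be Omitted}

The original slope constraint \eqref{C2} is insufficient even for two robots in a wide tube.

\textbf{Proposition 1}. Let $w=2v\sin(\theta/2)$ with $0<\theta<\pi/3$, and let $\kt\ra<\rs(1+2\cos(\theta/2))$. Take $M=2$ and a long, wide, obstacle-free tube whose only converging leg has angle $\theta$, so that \eqref{C2} and \emph{Assumptions 3, 6} hold. There is a nonempty open set of initial states satisfying \emph{Assumption 1} from which the controller \eqref{u}, \eqref{switch} is unsafe for all sufficiently small $\epm,\eps$ and every $\ept$.

\emph{Proof}. This is done in \emph{Appendix C}. $\square$

The parameter conditions hold for the radii and speeds of the experiment in \cite{source}, with the value $\kt=1.5$ recommended there.

\section{Conclusions}

The obstacle-free theorem of \cite{source} has a short proof, but it applies only to tubes without converging legs. The theorem with obstacles is false as stated. Under \emph{Assumptions 5, 6}, with sideways boundary forces and robots starting in the sub tubes, its conclusion follows from one differential inequality.

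We do not claim that these assumptions are sharp. For the 120 robots simulated in \cite{source}, \emph{Assumption 6} asks for zones more than 89\,m apart, so it does not explain that simulation. A guarantee for large dense swarms remains open. By \emph{Theorem 3}, it must limit the number of robots in terms of what the exit can carry.

\appendices

\section{Proof of Theorem 1}

Let $\mathbf{a},\mathbf{b}$ be the rear and front ends of $\ell'$. Differentiating $\Phi_\ell$ gives
\begin{align}
\n_\ell\cdot\B_\ell&=k_3\int_{\ell'}\frac{d_\ell(\p)\,\mathrm{d}q}{\|\p-\q\|(\|\p-\q\|-\rs)}, \label{normal}\\
\bt_\ell\cdot\B_\ell&=k_3\ln\frac{\|\p-\mathbf{a}\|-\rs}{\|\p-\mathbf{b}\|-\rs}. \label{tangent}
\end{align}
Let $\p\to\p^\circ$ with $d_\ell(\p)>d_\ell(\p^\circ)=\rs$, and suppose that the foot $\p^\circ-\rs\n_\ell$ lies on $\ell$. Then \eqref{normal} tends to $+\infty$ by Fatou's lemma, since $\|\p^\circ-\q\|-\rs$ vanishes to second order at the foot. If the foot is interior to $\ell$, then \eqref{tangent} stays bounded.

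\emph{Progress.} Slide the initial position of a robot parallel to $\e_2$ toward $\ell$, until $d_\ell=\rs$. The point stays in $\T$. The limiting foot is interior to $\ell$, because $\rs\le x\le L-\rs$. Thus $\B_\ell/\|\B_\ell\|\to\n_\ell$, and \eqref{dir} yields $\e_1\cdot\n_\ell\ge0$. So neither leg is converging, $\bu_i=v\e_1$, and $\dot x_i\ge v-w>0$. It remains to show that no gap vanishes.

\emph{Pair gaps.} Add a constant to $\Phi_\ell$ to make it nonnegative on its domain in $\T$, and put
\[
W=\sum_{i<j}\Vm(\|\p_i-\p_j\|)+\sum_{i,\ell}\Phi_\ell(\p_i).
\]
While all gaps are positive, $\sum_i\R_i=\mathbf{0}$ and \eqref{dir} give
\[
\dot W=-v\sum_{i,\ell}\e_1\cdot\B_\ell(\p_i)-\sum_i\F_i\cdot\sat(\F_i)\le0.
\]
Removing a robot does not increase $W$. By (V1), $W(0)$ is bounded in terms of $\delta_0$, independently of $\epm,\eps$. For small $\epm,\eps$, (V2) then keeps the pair gaps above a positive constant. In particular, the $\R_i$ stay bounded.

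\emph{Wall gaps.} Suppose that the first gap to vanish is $d_\ell(\p_i)-\rs$, at time $t^*$. The sum of $d_\ell(\p_i)/\cos\theta_\ell$ over the two legs is the width of $\T$ at $x_i$, which does not decrease in time. So the other wall gap of robot $i$ is positive at $t^*$, and the force of that leg stays bounded.

The limiting foot lies on $\ell$, because $\rs\le x_i\le L$ and $\e_1\cdot\n_\ell\ge0$. By \eqref{normal}, $\n_\ell\cdot\F_i>0$ at all times shortly before $t^*$. At those times
\[
\dot d_\ell=v\,\n_\ell\cdot\e_1+\n_\ell\cdot\sat(\F_i)>0,
\]
so the positive gap cannot tend to zero. $\square$

\section{Proof of Lemma 1}

All sums run over the members of the group that have not been removed. Let $W$ be the sum of their pair barriers $\Vm$ and of the barriers $\Vt$ of their current legs. On $(a,b)$, $W$ is finite and piecewise $C^1$. It jumps only downward, when a robot is removed or passes the base of a triangle.

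Give each member a sign $\chi_i$. If the group visits the zone of a leg $\ell$ of $\T$, let $\chi_i=\chi_\ell$. If it visits the zone of a triangle, let $\chi_i=1$ when $y_i$ is at least the ordinate of the apex, and $\chi_i=-1$ otherwise. If it visits no zone, let $\chi_i=1$. In every case
\begin{equation}
(\chi_i-\chi_j)(y_i-y_j)\ge0. \label{mono}
\end{equation}
At most one leg acts on robot $i$, and that leg has sign $\chi_i$. So $\F_i=\R_i+\lambda_i\chi_i\e_2$, where $\lambda_i=-\Vt'\cos\theta_\ell\ge0$ for that leg, and $\lambda_i=0$ if there is none. Also $\bu_i=v(\cos\varphi_i,\chi_i\sin\varphi_i)$ with $0\le\varphi_i\le\theta$.

The leg barrier of robot $i$ has time derivative $-\lambda_i\chi_i\dot y_i\pm\lambda_i\dot x_i\tan\theta_\ell$, with the plus sign for a converging leg. Put $\beta=(v+w)\tan\theta<w$. By \eqref{forward},
\begin{equation}
\dot W\le-\sum_i\F_i\cdot\dot{\p}_i+\beta\sum_i\lambda_i. \label{Wdot}
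\end{equation}

Let $\gamma=(w-\beta)/3$, let $\Delta\ge2\rs$ be the diameter of $\T$, and fix $\mathbf{o}\in\T$. We compare $\dot{\p}_i$ with
\[
\bxi_i=v\e_1+(\beta+2\gamma)\chi_i\e_2+\gamma\,\frac{\p_i-\mathbf{o}}{\Delta}.
\]
These velocities would move the group away from its legs and dilate it. Since $\beta\ge v\sin\varphi_i$ and $1-\cos\varphi_i\le\sin\varphi_i$,
\begin{align*}
\|\bxi_i-\bu_i\|&\le v(1-\cos\varphi_i)+(\beta+2\gamma-v\sin\varphi_i)+\gamma\\
&\le\beta+3\gamma=w.
\end{align*}
Consequently
\begin{equation}
\F_i\cdot(\dot{\p}_i-\bxi_i)\ge\|\F_i\|\big(\min\{\|\F_i\|,w\}-w\big)\ge-\frac{w^2}{4}. \label{compare}
\end{equation}
Collecting the two terms of each pair, and using \eqref{mono} and $\|\p_i-\mathbf{o}\|\le\Delta$, we obtain
\begin{equation}
\sum_i\F_i\cdot\bxi_i\ge\frac{\gamma}{\Delta}\sum_{i<j}f_{ij}\|\p_i-\p_j\|+(\beta+\gamma)\sum_i\lambda_i. \label{virial}
\end{equation}
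As $\|\p_i-\p_j\|\ge2\rs$, the inequalities \eqref{Wdot}--\eqref{virial} give
\[
\dot W\le A-\frac{2\rs\gamma}{\Delta}\Big(\sum_{i<j}f_{ij}+\sum_i\lambda_i\Big),\qquad A=\frac{Mw^2}{4}.
\]

All gaps are nonnegative, so $D'\ge\mu$ for every barrier that occurs in $W$. There are at most $M^2$ nonzero terms. By (V3) and the Cauchy--Schwarz inequality,
\begin{equation}
\dot W\le A-c\mu W^2,\qquad c=\frac{2\rs\gamma\min_\ell\cos\theta_\ell}{\Delta M^2\max\{k_2,k_3\}}. \label{riccati}
\end{equation}

Put $U=W-\sqrt{A/(c\mu)}$. Wherever $U>0$, \eqref{riccati} gives $\dot U\le-c\mu U^2$. If $U(t)>0$, it follows that $U>0$ on all of $(a,t]$, and that $1/U$ grows there at rate at least $c\mu$. Hence
\[
W(t)\le\sqrt{\frac{A}{c\mu}}+\frac{1}{c\mu(t-a)},\qquad a<t<b.
\]
The barriers named in the lemma are continuous in time and at most $W$. Let $t\to b$, and use $\mu\le1$ and $b-a\le\tau$. The claim follows with $C=\tau\sqrt{A/c}+1/c$. $\square$

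\section{Proof of Proposition 1}

By reflection, let the converging leg $\ell$ be the lower one, with normal $\n=(-\sin\theta,\cos\theta)$. Put $\m_0=(-\sin(\theta/2),\cos(\theta/2))$. Consider the contact configuration with $d_\ell(\p_1)=\rs$ and $\p_2=\p_1+2\rs\m_0$, halfway along the tube.

Here $d_\ell(\p_2)>\kt\ra$. So near this configuration $\bu_1=v\bt_\ell$ and $\bu_2=v\e_1$, whence $\bu_2-\bu_1=-w\m_0$. With $\m$ the unit vector along $\p_2-\p_1$, we have $\F_1=-f\m+\lambda\e_2$, where $f=f_{12}$ and $\lambda\ge0$.

Since $\cos\theta<\cos^2(\theta/2)$, there is a $\kappa$ with
\[
\frac{1}{\cos(\theta/2)}<\kappa<\frac{\cos(\theta/2)}{\cos\theta}.
\]
Let $G=(\|\p_2-\p_1\|-2\rs)+\kappa(d_\ell(\p_1)-\rs)$, which is positive at nearby safe states. As $\|\sat(\F_2)\|\le w$,
\[
\dot G\le w(1-\m\cdot\m_0)+(\kappa\n-\m)\cdot\sat(\F_1).
\]
At $\m=\m_0$, the vector $\kappa\n-\m$ has negative inner product with both $-\m$ and $\e_2$, by the choice of $\kappa$. So for some $c_1>0$ and all $\m$ near $\m_0$,
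\[
(\kappa\n-\m)\cdot\F_1\le-c_1(f+\lambda)\le-c_1\|\F_1\|.
\]
The first inequality gives $\|\F_1\|\ge c_1f/(\kappa+1)$. By (V2) and (V3), this exceeds $w$ at all safe states in a fixed neighborhood of the contact configuration, for all small $\epm,\eps$. After shrinking the neighborhood, we get $\dot G\le-c_1w/2$ at those states.

Speeds are at most $v+w$, and $G=0$ at the contact configuration. A safe motion starting close enough to it would therefore reach $G=0$ before leaving the neighborhood, a contradiction. $\square$

\begin{thebibliography}{9}

\bibitem{panagou}
D.~Panagou, D.~M. Stipanovi\'c, and P.~G. Voulgaris, ``Distributed coordination control for multi-robot networks using Lyapunov-like barrier functions,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~3, pp.~617--632, 2016.

\bibitem{quan}
Q.~Quan \emph{et al.}, ``Practical distributed control for VTOL UAVs to pass a virtual tube,'' arXiv:2101.07578, 2021.

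\bibitem{quadrangle}
Y.~Gao, C.~Bai, and Q.~Quan, ``Distributed control for a multiagent system to pass through a connected quadrangle virtual tube,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~10, no.~2, pp.~693--705, 2023.

\bibitem{source}
Y.~Gao, C.~Bai, and Q.~Quan, ``Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints,'' arXiv:2212.12640, 2022.

\bibitem{song}
W.~Song, Y.~Gao, and Q.~Quan, ``Speed and density planning for a speed-constrained robot swarm through a virtual tube,'' arXiv:2310.00623, 2023.

\bibitem{to}
K.~To, P.-Y. Lai, and H.~K. Pak, ``Jamming of granular flow in a two-dimensional hopper,'' \emph{Physical Review Letters}, vol.~86, pp.~71--74, 2001.

\end{thebibliography}

\end{document}
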